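\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ow}{\overline{w}}

\title{Short proofs of the MPEC-MFCQ and of the convergence of global relaxation
for hyperparameter selection in support vector classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the regularization parameter and the feature bounds in support vector
classification (SVC) by cross-validation leads to a mathematical program with
equilibrium constraints (MPEC). Qian, Li and Zemkoho proved that this program
satisfies the MPEC-MFCQ wherever the feature bounds are inactive and a Gram
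matrix of margin points is positive definite. From this they deduced that the
limits of the global relaxation method are C-stationary. We simplify both
proofs. First, we obtain the constraint qualification in half a page, from one
inequality and one cancellation rule. Second, we prove the convergence result
directly. This argument needs no constraint qualification, applies to every
MPEC with affine constraint functions, and allows any subproblem tolerance
$o(\tau)$, where $\tau$ is the relaxation parameter.
\end{abstract}

\section{Introduction}

The quality of a classifier produced by support vector classification (SVC)
depends on hyperparameters, which are usually tuned by cross-validation. With
one hyperparameter per feature, a search over a grid is out of reach. Kunapuli,
Bennett, Hu and Pang \cite{KBHP} therefore posed the choice of the
regularization parameter $C$ and of the feature bounds $\ow$ as a bilevel
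program, and rewrote it as a mathematical program with equilibrium constraints
(MPEC).

A standard way to solve an MPEC is the global relaxation method of Scholtes
\cite{Sch}, whose limits are C-stationary under a linear independence
condition. Hoheisel, Kanzow and Schwartz \cite{HKS} weakened this condition to
the Mangasarian--Fromovitz constraint qualification (MFCQ) for the tightened
problem, and Kanzow and Schwartz \cite{KS} allowed inexact subproblem
solutions. Ward, Zemkoho and Ahipasaoglu \cite{WZA} showed that the weaker MFCQ
for the relaxed problem, which goes back to Ralph and Wright \cite{RW}, is
enough; see also \cite[Theorem 3.12]{LLZ25}. This last condition is the one
called MPEC-MFCQ below.

For SVC with the single hyperparameter $C$, constraint qualifications are
studied in \cite{LLZ22,LLZ25}, and kernel models are considered in \cite{WZA}.
For the model with feature bounds, the MPEC-MFCQ is the main theorem of Qian,
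Li and Zemkoho \cite[Theorem 1]{QLZ}. Their proof is the only one we know for
this model, and it is the one with which we compare ours. It introduces some
forty index sets, relates them with the help of \cite{LLZ22}, and reduces a
gradient matrix with $22$ block rows in two stages. The MPEC-MFCQ then underlies
their outer convergence results \cite[Theorems 3 and 4]{QLZ}. Two questions
arise: (a) Is the classification of the indices needed? (b) Does convergence
depend on the constraint qualification at all?

The answer to both is no. Firstly, we prove \cite[Theorem 1]{QLZ} without
auxiliary results, singling out only the index set that occurs in its
hypothesis. The inequality we use is not new. It expresses the monotonicity of
the optimality system of a convex quadratic program \cite{CPS}, and a
partitioned form of it is the last step in \cite{QLZ}. The simplification is to
apply it to whole multiplier vectors, for which the required sign is immediate
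from the definition. Secondly, we prove \cite[Theorems 3 and 4]{QLZ} together,
without a constraint qualification and without bounding the multipliers.

Section \ref{sec:cq} presents the model and the constraint qualification,
Section \ref{sec:grm} treats the relaxation method, and Section \ref{sec:end}
concludes. Complete proofs are in the two appendices.

\medskip\noindent
\textbf{Notations.} Inequalities and minima of vectors are componentwise,
$\one$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. A semicolon
stacks matrices vertically. For an index set $S$, the subvector $x_S$ and the
submatrix $B_S$ consist of the rows in $S$. The columns of $\nabla G$ are the
gradients $\nabla G_i$. We omit the argument of a gradient when it is constant.

\section{The MPEC-MFCQ in bilevel hyperparameter optimization for SVC}
\label{sec:cq}

Consider $K$-fold cross-validation with data $x_i\in\R^n$ and labels
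$y_i=\pm1$. Let the rows of $A^t\in\R^{m_1\times n}$ and
$B^t\in\R^{m_2\times n}$ be the vectors $y_ix_i^\top$ of the validation set and
the training set of fold $t$, respectively. Put
\[
A=\operatorname{diag}(A^1,\dots,A^K),\qquad
B=\operatorname{diag}(B^1,\dots,B^K),\qquad
E=[I_n;\dots;I_n]\in\R^{Kn\times n}.
\]
The variable is $v=(C,\ow,\zeta,z,\alpha,\xi,\beta,\gamma)$, with $C\in\R$,
$\ow\in\R^n$, $\zeta,z\in\R^{Km_1}$, $\alpha,\xi\in\R^{Km_2}$ and
$\beta,\gamma\in\R^{Kn}$. The $K$ trained classifiers are the blocks of
\[
w:=B^\top\alpha+\beta-\gamma,
\]
which is an abbreviation and not a further variable. The MPEC of \cite{QLZ} is
\begin{equation}\label{mpec}
\begin{array}{cl}
\min\limits_v & \dfrac{1}{Km_1}\one^\top\zeta\\[2ex]
\text{s.t.} & C_{lb}\le C\le C_{ub},\qquad \ow_{lb}\le\ow\le\ow_{ub},\\[.5ex]
& 0\le H^1:=\zeta\ \perp\ G^1:=Aw+z\ge0,\\
& 0\le H^2:=z\ \perp\ G^2:=\one-\zeta\ge0,\\
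& 0\le H^3:=\alpha\ \perp\ G^3:=Bw-\one+\xi\ge0,\\
& 0\le H^4:=\xi\ \perp\ G^4:=C\one-\alpha\ge0,\\
& 0\le H^5:=\beta\ \perp\ G^5:=E\ow+w\ge0,\\
& 0\le H^6:=\gamma\ \perp\ G^6:=E\ow-w\ge0.
\end{array}
\end{equation}
The first two pairs count validation errors, and the other four are the
Karush--Kuhn--Tucker (KKT) conditions of the training problems. Collecting the
bounds on $C$ and $\ow$ in $g$, we obtain a problem of the form
\begin{equation}\label{compact}
\min_v\ f(v)\quad\text{s.t.}\quad g(v)\ge0,\quad 0\le H(v)\perp G(v)\ge0,
\end{equation}
with affine $g$, $G$ and $H$.

At a feasible point $v$, call multipliers $(\mu,a,b)$ for $(g,G,H)$
\emph{admissible} if $\mu\ge0$ and every component of $g$, $G$ or $H$ that is
positive at $v$ has multiplier zero. The positive-linear independence required
in \cite[Definition 2]{QLZ} can then be written as follows.

\begin{definition}\label{def:mfcq}
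The \emph{MPEC-MFCQ} holds at a feasible point $v$ of \eqref{compact} if zero
is the only admissible triple $(\mu,a,b)$ such that
\begin{equation}\label{dep}
\nabla g\,\mu+\nabla G\,a+\nabla H\,b=0,\qquad
a_i,b_i\ge0\ \text{ whenever }G_i(v)=H_i(v)=0.
\end{equation}
\end{definition}

We work in the setting of \cite{QLZ}, of which we need only the following part.

\begin{assumption}\label{ass}
(i) $(Aw)_i\ne0$ for all $i$ at the point considered. (ii) $C_{lb}<C_{ub}$ and
$\ow_{lb}<\ow_{ub}$.
\end{assumption}

Part (i) says that no validation point lies on a decision boundary, and is a
standing assumption of \cite[Section 2]{QLZ}. Part (ii) is tacit there and
cannot be omitted. If a lower bound equals its upper bound, then two active
constraints have opposite gradients, and the MPEC-MFCQ fails at every feasible
point.

The training points on the margin are indexed by
\[
\Lambda:=\{i\mid G^3_i(v)=0,\ H^4_i(v)=0\}=\{i\mid (Bw)_i=1,\ \xi_i=0\}.
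\]
Since $0\le\alpha\le C\one$, this is the set $\Lambda_1\cup\Lambda_3$ of
\cite{QLZ}. We can now state the main theorem, which is proved in Appendix
\ref{app:a}.

\begin{theorem}[{\cite[Theorem 1]{QLZ}}]\label{thm:cq}
Let $v$ be feasible for \eqref{mpec} and let Assumption \ref{ass} hold. If
$-E\ow<w<E\ow$ and $\overline B:=B_\Lambda B_\Lambda^\top$ is positive
definite, then the MPEC-MFCQ holds at $v$.
\end{theorem}

The same proof shows how far the two hypotheses can be relaxed. When the
feature bounds are inactive, the multipliers of the training problems form the
set
\[
\mathcal M:=\{\alpha'\mid B^\top\alpha'=w,\ \ 0\le\alpha'\perp G^3(v),\ \
0\le C\one-\alpha'\perp\xi\},
\]
which contains $\alpha$.

\begin{proposition}\label{prop}
Let $v$ be feasible for \eqref{mpec} and let Assumption \ref{ass} hold.
\begin{itemize}
\item[\rm(a)] If $-E\ow<w<E\ow$, then the MPEC-MFCQ holds at $v$ if and only if
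$\mathcal M=\{\alpha\}$.
\item[\rm(b)] Let $C>0$ and $\ow>0$. If the rows of $B_\Lambda$ and the unit
vectors $e_j^\top$ with $|w_j|=(E\ow)_j$ form a linearly independent family,
then the MPEC-MFCQ holds at $v$.
\end{itemize}
\end{proposition}

Part (a) parallels Kyparisis's characterization of unique KKT multipliers by
the strict MFCQ \cite{Kyp}, and uses the same perturbation idea. Part (b)
permits active feature bounds. When $\overline B$ is singular, both outcomes in
(a) occur.

\begin{example}
Take $K=2$, $n=1$ and $A^t=B^t=[1;1]$. Let $\ow=2$ and $C\ge1/2$ lie within
their bounds, let $\alpha=\frac12\one$, and let $\zeta,z,\xi,\beta,\gamma$ be
zero. This point is feasible, $w=\one$, and $\overline B=BB^\top$ is singular.
In each fold, $\mathcal M$ is described by $\alpha'_1+\alpha'_2=1$ and
$0\le\alpha'_1,\alpha'_2\le C$. Hence the MPEC-MFCQ holds for $C=1/2$ and fails
for $C>1/2$.
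\end{example}

The next section shows that such a failure does not affect the limits of the
relaxation method.

\section{Global relaxation without a constraint qualification}\label{sec:grm}

Write $c:=(g;G;H)$. For $\tau>0$, the subproblem of the global relaxation
method is
\begin{equation}\label{nlp}\tag{NLP-$\tau$}
\min_v\ f(v)\quad\text{s.t.}\quad c(v)\ge0,\qquad
G_i(v)H_i(v)\le\tau\ \text{ for all }i.
\end{equation}
Let $s_i(v):=H_i(v)\nabla G_i+G_i(v)\nabla H_i$ be the gradient of $G_iH_i$.

\begin{definition}\label{def:eps}
A point $v$ with $c(v)\ge0$ is \emph{$\epsilon$-stationary} for \eqref{nlp} if
there are nonnegative vectors $\lambda=(\lambda^g;\lambda^G;\lambda^H)$,
$\delta$ and $u$ such that all components of
\[
\nabla f(v)-\nabla c\,\lambda+\sum_i\delta_is_i(v),\qquad
\bigl(u_i+G_i(v)H_i(v)-\tau\bigr)_i,\qquad
\min\{\lambda,c(v)\},\qquad \min\{\delta,u\}
\]
have absolute value at most $\epsilon$.
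\end{definition}

For $\epsilon=0$ these are the KKT points of \eqref{nlp}. For $\epsilon>0$ this
is the stopping test $(\mathrm I^*)$ of the inner LP--Newton loop in
\cite{QLZ}, whose iterates satisfy the stated sign conditions.

\begin{definition}\label{def:c}
A feasible point $v$ of \eqref{compact} is \emph{C-stationary} if
$\nabla f(v)=\nabla g\,\mu+\nabla G\,a+\nabla H\,b$ for an admissible triple
with $a_ib_i\ge0$ for all $i$.
\end{definition}

The following convergence result is proved in Appendix \ref{app:b}.

\begin{theorem}\label{thm:conv}
Let $f$ be continuously differentiable and let $g,G,H$ be affine. Let
$\tau_k\downarrow0$ and $0\le\epsilon_k=o(\tau_k)$, and let $v^k$ be
$\epsilon_k$-stationary for \eqref{nlp} with $\tau=\tau_k$. Then every
accumulation point of $\{v^k\}$ is C-stationary for \eqref{compact}.
\end{theorem}

For problem \eqref{mpec}, the case $\epsilon_k=0$ gives
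\cite[Theorem 3]{QLZ}. The case $\epsilon_k=O(\tau_k^2)$ gives
\cite[Theorem 4]{QLZ} without its MPEC-MFCQ hypothesis. Neither case needs
Assumption \ref{ass} or the hypotheses of Theorem \ref{thm:cq}.

Several ingredients of the proof are known. The multipliers are combined as in
\cite{Sch}, and the tolerance $o(\tau_k)$ appears in \cite{KS} under a
constraint qualification. Taking the limit in a cone of gradients, rather than
in the multipliers, is the device behind sequential optimality conditions for
MPECs \cite{AHSS,Ram}. What we add is a test direction which shows, for affine
constraint functions, that $\tau_k\delta^k\to0$. In this generality,
$o(\tau_k)$ cannot be replaced by $O(\tau_k)$.

\begin{example}
Let $f(v)=v_1-v_2$, $G(v)=v_1$ and $H(v)=v_2$, with no constraint $g$. The
point $(\tau,0)$ is $\tau$-stationary for \eqref{nlp}, with $\lambda^G=1$,
$\lambda^H=0$, $\delta=1/\tau$ and $u=\tau$. At the limit $(0,0)$, the only
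multipliers representing $\nabla f$ are $a=1$ and $b=-1$. So the limit is not
C-stationary.
\end{example}

\section{Conclusions}\label{sec:end}

The MPEC-MFCQ for the SVC model with feature selection follows from one
monotonicity inequality, with no classification of the data points. When the
feature bounds are inactive, it is equivalent to uniqueness of the training
multipliers. C-stationarity of the limits of global relaxation does not depend
on it, and holds because the constraint functions are affine. We have not
revisited the local rate of the inner LP--Newton loop or the numerical results
of \cite{QLZ}.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:cq}}\label{app:a}

\begin{proof}
The feature bounds are inactive, so $\beta=\gamma=0$. Hence $C>0$, because
$C=0$ would give $\alpha=0$ and $w=0$, contrary to Assumption \ref{ass}(i).

Let $(\mu,a,b)$ be admissible and satisfy \eqref{dep}, and let $a^j,b^j$ be the
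blocks belonging to $G^j,H^j$. Inactive constraints have zero multipliers.
Therefore $a^5=a^6=0$, every product $a_ib_i$ is nonnegative, and we have the
following rule:
\begin{equation}\label{rule}\tag{$*$}
\begin{gathered}
\text{if two constraints are not both active and their multipliers}\\
\text{agree up to sign, then both multipliers are zero.}
\end{gathered}
\end{equation}

The $z$- and $\zeta$-components of \eqref{dep} are $a^1=-b^2$ and $a^2=b^1$.
The numbers $(Aw+z)_i$ and $z_i$ are not both zero, and neither are $1-\zeta_i$
and $\zeta_i$. So these four blocks vanish by \eqref{rule}.

With $p:=B^\top a^3$, the $\xi$-, $\alpha$-, $\beta$- and $\gamma$-components
of \eqref{dep} now read
\begin{equation}\label{comp}
a^3=-b^4,\qquad Bp=a^4-b^3,\qquad b^5=-p,\qquad b^6=p.
\end{equation}
Consequently,
\begin{equation}\label{key}
\|p\|^2=(a^3)^\top Bp=-(b^4)^\top a^4-(a^3)^\top b^3\le0.
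\end{equation}
Thus $p=b^5=b^6=0$ and $a^4=b^3$. Since $C-\alpha_i$ and $\alpha_i$ are not
both zero, \eqref{rule} gives $a^4=b^3=0$.

Applied to $a^3=-b^4$, the rule shows that $a^3$ vanishes outside $\Lambda$.
Hence $(a^3_\Lambda)^\top\overline B\,a^3_\Lambda=\|p\|^2=0$, and positive
definiteness gives $a^3=b^4=0$.

What remains of \eqref{dep} is $\nabla g\,\mu=0$. It says that each lower bound
on $C$ or $\ow_j$ has the same multiplier as the corresponding upper bound. By
Assumption \ref{ass}(ii) and \eqref{rule}, $\mu=0$.
\end{proof}

The two refinements are read off from this computation.

\begin{proof}[Proof of Proposition \ref{prop}]
(a) Let a nonzero admissible triple satisfy \eqref{dep}. Above, positive
definiteness was used only to conclude that $a^3=0$. So now $a^3\ne0$,
$B^\top a^3=0$, and $a^3=-b^4$ vanishes outside $\Lambda$. The sign conditions
give $a^3_i\ge0$ if $\alpha_i=0$, and $a^3_i=-b^4_i\le0$ if $\alpha_i=C$. Hence
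$\alpha+\theta a^3\in\mathcal M\setminus\{\alpha\}$ for small $\theta>0$.

Conversely, let $\alpha'\in\mathcal M\setminus\{\alpha\}$ and
$d:=\alpha'-\alpha$. Then $B^\top d=0$, and $d$ vanishes outside $\Lambda$ by
complementarity. Also $d_i\ge0$ if $\alpha_i=0$, and $d_i\le0$ if $\alpha_i=C$.
Taking $a^3=d$, $b^4=-d$ and all other multipliers zero gives a nonzero
admissible solution of \eqref{dep}.

(b) The blocks $a^1,a^2,b^1,b^2$ vanish as before. Equations \eqref{comp} hold
with $p:=B^\top a^3+a^5-a^6$, and \eqref{key} becomes
$\|p\|^2=-\sum_{j=3}^6(a^j)^\top b^j\le0$. So $p=0$. The vector $a^3$ is
supported on $\Lambda$, and $a^5-a^6$ on the active feature bounds. Linear
independence therefore gives $a^3=0$ and $a^5=a^6$. Since $\ow>0$, rule
\eqref{rule} yields $a^5=a^6=0$. The other multipliers vanish by \eqref{comp}
and \eqref{rule}, as before.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:b}

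\begin{proof}
Pass to a subsequence with $v^k\to v^*$, and let the superscripts $k$ and $*$
on a function denote its values at $v^k$ and $v^*$. Since $c^k\ge0$ and
$G_i^kH_i^k\le\tau_k+\epsilon_k$, the point $v^*$ is feasible.

Take $\lambda^k,\delta^k$ from Definition \ref{def:eps} and replace by zero
every component that is at most $\epsilon_k$. Along a further subsequence, the
resulting vectors have constant supports $J$ and $D$, respectively. The
$s_i^k$ are bounded, so
\begin{gather}
\nabla f(v^*)=\sum_{j\in J}\lambda_j^k\nabla c_j
-\sum_{i\in D}\delta_i^ks_i^k+o(1),\label{stat}\\
0\le c_j^k\le\epsilon_k\quad(j\in J),\qquad
|G_i^kH_i^k-\tau_k|\le2\epsilon_k\quad(i\in D).\label{act}
\end{gather}
In particular, $c_j^*=0$ for $j\in J$.

\medskip\noindent
\textbf{\emph{Step one.}} We show that $\tau_k\delta^k\to0$. Let $d^k$ be the
orthogonal projection of $v^k-v^*$ onto the fixed subspace
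$\{d\mid\nabla c_j^\top d=0,\ j\in J\}$. For $j\in J$ we have
$\nabla c_j^\top(v^k-v^*)=c_j^k=O(\epsilon_k)$, and hence
$d^k=v^k-v^*+O(\epsilon_k)$.

Let $i\in D$. By symmetry in $G_i$ and $H_i$, suppose that $H_i^*=0$. For large
$k$,
\[
(s_i^k)^\top d^k=H_i^k(G_i^k-G_i^*)+G_i^kH_i^k+O(\epsilon_k)
=G_i^kH_i^k\Bigl(2-\frac{G_i^*}{G_i^k}\Bigr)+O(\epsilon_k)\ge\frac{\tau_k}{2},
\]
because $G_i^kH_i^k/\tau_k\to1$ and the ratio $G_i^*/G_i^k$ is either zero or
tends to one. Taking the inner product of \eqref{stat} with $d^k$ removes the
first sum and gives
\[
0\le\frac{\tau_k}{2}\sum_{i\in D}\delta_i^k
\le\bigl(\|\nabla f(v^*)\|+o(1)\bigr)\|d^k\|\longrightarrow0.
\]

\medskip\noindent
\textbf{\emph{Step two.}} We pass to the limit. The coefficients of
$\nabla G_i$ and $\nabla H_i$ in \eqref{stat} are
\[
a_i^k=\lambda_i^{G,k}-\delta_i^kH_i^k,\qquad
b_i^k=\lambda_i^{H,k}-\delta_i^kG_i^k.
\]
For $i\notin D$ both are nonnegative, and we put $\sigma_i=1$. For $i\in D$,
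the bounded nonnegative numbers $G_i^k,H_i^k$ have product $\tau_k(1+o(1))$, so
both eventually exceed $\epsilon_k$. Then
$\lambda_i^{G,k}=\lambda_i^{H,k}=0$ by \eqref{act}. Both coefficients are thus
nonpositive, and we put $\sigma_i=-1$.

If $G_i^*>0$, then $\lambda_i^{G,k}=0$ and $H_i^k=O(\tau_k)$, so $a_i^k\to0$ by
Step one. Likewise, $b_i^k\to0$ if $H_i^*>0$. These terms can be absorbed in
the $o(1)$ of \eqref{stat}. Therefore $\nabla f(v^*)$ lies in the closure of
the convex cone generated by
\[
\nabla g_j\ \ (g_j^*=0),\qquad
\sigma_i\nabla G_i\ \ (G_i^*=0),\qquad
\sigma_i\nabla H_i\ \ (H_i^*=0).
\]
A finitely generated cone is closed, so $\nabla f(v^*)$ lies in the cone
itself. This gives an admissible triple $(\mu,a,b)$ representing
$\nabla f(v^*)$ with $\sigma_ia_i\ge0$ and $\sigma_ib_i\ge0$. Hence
$a_ib_i\ge0$ for all $i$, and $v^*$ is C-stationary.
\end{proof}

\end{document}
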